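\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Dom}{\operatorname{Dom}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\cost}{\operatorname{cost}}

\title{Stabilization of infinitely many unstable modes by finite-dimensional controllers: linear versus nonlinear feedback}
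\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study asymptotic, non-exponential stabilization of linear systems on Hilbert spaces by finitely many freely chosen actuators, with controls bounded by the initial state. The generator has a Riesz basis of eigenvectors and no imaginary eigenvalue. Suppose that its spectrum has bounded density, and let $\delta_1\ge\delta_2\ge\cdots$ be the growth rates of the unstable modes. A finite-dimensional linear time-invariant controller exists if and only if $\sum\delta_n<\infty$. A linear control law of any kind exists if and only if $\sum n\delta_n^2<\infty$. For nonlinear controllers, $\sum\delta_n^2<\infty$ is necessary and $\sum\delta_n^2(1+|\log\delta_n|)^8<\infty$ is sufficient. The nonlinear controller is continuous, measures the full state, and has one internal variable. Thus some wave and beam equations can be stabilized in this sense, but only nonlinearly. We also construct a single-input system with a bounded normal generator which is stabilized by such a controller and by no linear law, even if unbounded controls are allowed.
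\end{abstract}

\section{Introduction}

\subsection{Background}

A finite-dimensional linear controller changes the generator of a plant by an operator of finite rank. It can therefore produce exponential stability only if all but finitely many modes already decay at a uniform rate; see \cite{gibson,jacobson,curtain}. Xia, Casadei, Ferrante and Scardovi \cite{xia} prove this for unbounded output operators. They also show that, for generators with an adapted Schauder subspace-basis, a finite unstable part together with stabilizability and detectability is sufficient. The same finiteness underlies the constructive designs in \cite{katz,lhachemi,natarajan}.

This theory leaves out plants with infinitely many unstable modes whose growth rates tend to zero. The wave equation of \cite[Section 5.2]{xia} becomes such a plant when its damping is removed and its potential is not real. It then describes two strings coupled by a circulatory force. Exponential stability is out of reach, but asymptotic stability is not excluded. How much instability can a finite-dimensional controller absorb?

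Results on asymptotic stabilization mostly concern contraction semigroups and passive or almost passive systems \cite{benchimol,weiss}. The closest results for unstable plants come from pole assignment. Under suitable hypotheses, bounded rank-one perturbations move well separated eigenvalues by exactly the summable sequences \cite{sun,xu,dobosevych}. Unbounded feedback operators achieve larger shifts \cite{hayat}, but their controls are not bounded by the state. All these designs are linear. For exponential stabilization in Hilbert space with a bounded input operator, linearity costs nothing: the Riccati equation turns any square-integrable stabilizing behaviour into a bounded linear feedback \cite[Chapter 6]{curtain}. We show that the corresponding statement for asymptotic stabilization is false, and we measure by how much it fails.

\subsection{Contributions and outline of the paper}

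We consider generators with a Riesz basis of eigenvectors and no imaginary eigenvalue. The designer chooses finitely many actuators and may measure the whole state. Controls must be bounded by the initial state. There are three results.

First, for spectra of bounded density, we determine the growth rates $\delta_n$ that each class of controllers can handle (Theorem~\ref{thm:main}):
\begin{center}
\begin{tabular}{lll}
\hline
Class & Necessary & Sufficient\\
\hline
linear, time-invariant, finite-dimensional & $\sum\delta_n<\infty$ & the same\\
linear, otherwise arbitrary & $\sum n\delta_n^2<\infty$ & the same\\
nonlinear & $\sum\delta_n^2<\infty$ & $\sum\delta_n^2(1+|\log\delta_n|)^8<\infty$\\
\hline
\end{tabular}
\end{center}
For $\delta_n=n^{-\gamma}$, linear stabilization is thus possible exactly when $\gamma>1$, and nonlinear stabilization exactly when $\gamma>1/2$. The first row is a variant of the known results on pole assignment, and is included for comparison. To our knowledge the other two are new. A logarithmic gap remains in the last row. It cannot be closed by a condition on the growth rates alone (Proposition~\ref{pro:endpoint} and Remark~\ref{rmk:lacunary}).

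Second, with no assumption on the density of the spectrum, any stabilizing control law with $m$ actuators can be replaced by a continuous time-invariant controller with one internal variable and $2m$ redesigned actuators (Theorem~\ref{thm:feedback}).

Third, the advantage of nonlinear feedback is not merely an effect of the bound on the controls. There is a single-input system with a bounded normal generator which our controller stabilizes, and for which no linear law gives even Lyapunov stability, whatever its controls and its finitely many actuators (Theorem~\ref{thm:bounded}).

The mechanism is the following. For some initial states, a linear law must add many modal controls in phase, which creates a large peak. A nonlinear law can flatten this peak by using frequencies to which the actuator is blind. Such flattening goes back to Kashin \cite{kashin}; see \cite{lyubarskii} for its implementation by truncation and \cite{boche} for its role in peak power reduction. Our Lemma~\ref{lem:split} is a version of the selection theorems of Bourgain and Talagrand \cite{talagrand} and of Gu\'edon, Mendelson, Pajor and Tomczak-Jaegermann \cite{gmpt}. Its proof follows \cite{rudelson}, with a covering argument from \cite{zhang}. The feedback design borrows ideas from Artstein's theorem \cite{artstein}, nested saturations \cite{teel} and dynamic zooming \cite{brockett}.

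Section~\ref{sec:problem} defines the classes of controllers. Sections~\ref{sec:necessary} and~\ref{sec:sufficient} treat necessity and sufficiency. Section~\ref{sec:examples} contains the wave and beam equations and the example with a bounded generator.

\subsection{Notations}

We write $f\lesssim g$ if $f\le Cg$ with a constant $C$ independent of the variables under consideration. The Euclidean norm on $\CC^m$ is $|\cdot|$, the $L^p$ norm is $\|\cdot\|_p$, and $\#J$ is the cardinality of $J$. For real $a$, set $a^-=\max(-a,0)$. The one-sided directional derivative of a convex function $d$ is $d'(z;h)$. In finite dimension it is sublinear in $h$ and upper semicontinuous in $(z,h)$.

\section{Problem statement}\label{sec:problem}

Let $A$ generate a strongly continuous semigroup on a complex Hilbert space $X$. A choice of $m$ actuators is a linear map $B:\CC^m\to X$. We consider mild solutions of
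\begin{equation}\label{eq:system}
\dot x=Ax+Bu,\qquad x(0)=x_0 .
\end{equation}
The following assumption is in force throughout.

\begin{assumption}\label{ass}
$X$ has a Riesz basis of eigenvectors of $A$, and no eigenvalue lies on $i\RR$.
\end{assumption}

The eigenvalues in the right half-plane, repeated according to multiplicity, are denoted by
\[
\lambda_n=\delta_n+i\omega_n,\qquad n=1,2,\dots
\]
We suppose that there are infinitely many, the other case being classical. If $\delta_n\to0$, they are numbered so that $\delta_n$ is nonincreasing. The spectrum has \emph{bounded density} if, for some $q$, every closed disc of radius $1$ contains at most $q$ eigenvalues of $A$, counted with multiplicity.

\begin{definition}\label{def:controllers}
A \emph{linear finite-dimensional controller} is, as in \cite{xia}, a system
\[
\dot w=Ew+FCx,\qquad u=Gw,
\]
where $w$ is finite-dimensional, $E,F,G$ are constant, and the output operator $C$ is bounded on $\Dom(A)$. A \emph{one-state controller} is a system
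\[
\dot\rho=f(x,\rho),\qquad u=k(x,\rho),\qquad \rho\in[0,\infty),
\]
where $f$ and $k$ are continuous and positively homogeneous of degree one, and $f(x,0)\ge0$. A controller is \emph{stabilizing} if every closed-loop solution tends to zero and is bounded by a fixed multiple of the norm of its initial value.
\end{definition}

Continuity and homogeneity give $|f|+|k|\lesssim\|x\|+\rho$. Since $B$ has finite rank, Schauder's fixed point theorem gives a global closed-loop solution from every initial value. We do not claim uniqueness; our estimates hold for all solutions.

\begin{problem}
Given $A$, decide whether there are finitely many actuators and a stabilizing controller in a given class.
\end{problem}

\subsection{Control laws}

Our impossibility results do not depend on the structure of the controller. They are stated in terms of the following notion.

\begin{definition}
A \emph{stabilizing law} for $A$ consists of actuators $B:\CC^m\to X$ and a map $x_0\mapsto u\in L^\infty([0,\infty),\CC^m)$ such that, for some $M\ge1$, the solutions of \eqref{eq:system} satisfy
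\[
\sup_{t\ge0}\|x(t)\|\le M\|x_0\|,\qquad \|u\|_\infty\le M\|x_0\|,\qquad x(t)\to0 .
\]
The law is \emph{linear} if the map is real-linear.
\end{definition}

A stabilizing controller of either kind, started at zero, defines a stabilizing law. More generally, consider any controller which steers the initial states on some sphere to zero with uniformly bounded states and controls. Rescaling its trajectories gives a stabilizing law. If the controller is linear, possibly time-varying or infinite-dimensional, then the law is linear.

\begin{remark}\label{rmk:reduction}
In an equivalent norm, $X=\ell^2\oplus X_s$, where $A=\Diag(\lambda_n)$ on $\ell^2$ and $e^{At}\to0$ strongly on $X_s$. A law for $A$ projects to a law on $\ell^2$. A law or controller on $\ell^2$ extends to $X$ by leaving $X_s$ alone. Except in the proof of Theorem~\ref{thm:necessary}(c), we therefore take $X=\ell^2$, with basis $(e_n)$. The rows $b_n$ of $B$ satisfy $\sum|b_n|^2<\infty$. We may also divide the modes into finitely many groups and give each group its own actuators.
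\end{remark}

\begin{remark}\label{rmk:real}
Suppose that the plant is real and that its unstable modes form non-real conjugate pairs. Its real unstable subspace is then isomorphic to the closed complex span of one eigenvector from each pair. Our constructions therefore give real controllers, with two real actuators for each complex one. Conversely, a real law extends to the complexification by treating real and imaginary parts separately.
\end{remark}

\section{Necessary conditions and preliminary analysis}\label{sec:necessary}

\subsection{Necessary conditions}

\begin{theorem}\label{thm:necessary}
Let $A$ satisfy Assumption~\ref{ass}.
\begin{enumerate}[(a)]
\item If there is a stabilizing law, then $\sum\delta_n^2<\infty$.
\item If there is a linear stabilizing law, then $\sum n\delta_n^2<\infty$.
\item If the spectrum has bounded density and there is a stabilizing linear finite-dimensional controller, then $\sum\delta_n<\infty$.
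\end{enumerate}
\end{theorem}

The first two statements rest on a moment identity. If $x$ and $u$ are bounded, then $e^{-\lambda_nt}x_n(t)\to0$, so
\begin{equation}\label{eq:moment}
x_n(0)=-\int_0^\infty e^{-\lambda_nt}\,b_nu(t)\,dt .
\end{equation}
Linearity allows these identities to be summed.

\begin{lemma}\label{lem:trace}
Let $x_0\mapsto u$ be real-linear, with $\|u\|_\infty\le M\|x_0\|$, and suppose that all the resulting trajectories are bounded. Then, for every finite set $J$,
\[
\#J\cdot\min_{n\in J}\delta_n\le\sqrt{2m}\,M\Big(\sum_{n\in J}|b_n|^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $u_n$ be the control assigned to $e_n$. Testing on rational vectors shows that, for almost every $t$, the map $\RR^J\ni a\mapsto\sum a_nu_n(t)$ has norm at most $M$. Its rank is at most $2m$, so $\sum_{J}|u_n(t)|^2\le2mM^2$. With $\delta=\min_J\delta_n$, identity \eqref{eq:moment} gives
\[
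\#J\le\int_0^\infty e^{-\delta t}\sum_{n\in J}|b_n|\,|u_n(t)|\,dt .
\]
Apply the Cauchy--Schwarz inequality to the sum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:necessary}]
(a) Taking $x_0=e_n$ in \eqref{eq:moment} gives $\delta_n\le M|b_n|$.

(b) By (a), $\delta_n$ decreases to zero. Lemma~\ref{lem:trace} with $J=\{2^{j-1}<n\le2^j\}$ shows that $\sum_j4^j\delta_{2^j}^2<\infty$. This implies $\sum n\delta_n^2<\infty$.

(c) By \cite[Proposition 2.5]{xia}, a bounded change of coordinates puts the closed-loop generator in the form $A'+B'K'$. Here $A'=\Diag(A,0)$, and $B',K'$ are bounded and factor through a finite-dimensional space. Let $\mu_k$ be the eigenvalues of $A'$, with at most $q$ in each unit disc. The Riesz basis and the Cauchy--Schwarz inequality give
\[
H(s):=K'(s-A')^{-1}B'=\sum_k\frac{H_k}{s-\mu_k},\qquad\sum_k\|H_k\|<\infty .
\]
Put $a_n=\sum_{|\mu_k-\lambda_n|\le1}\|H_k\|$ and $\delta_n'=\min(\delta_n,1/2)$. Then $\sum a_n<\infty$.

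There is a circle centred at $\lambda_n$, of radius less than $\delta_n'$, at distance at least $\delta_n'/(2q)$ from all the $\mu_k$. On this circle, the terms with $|\mu_k-\lambda_n|\le1$ contribute at most $2qa_n/\delta_n'$ to $\|H(s)\|$. Since $|\lambda_n|\to\infty$, the remaining terms contribute at most $1/4$ for large $n$, by dominated convergence.

Suppose that $\delta_n'>4qa_n$ for such an $n$. Then $\|H\|<1$ on the circle, so $A'+\theta B'K'$ has no spectrum there for $0\le\theta\le1$. The rank of the associated Riesz projection does not depend on $\theta$. Hence the closed loop has an eigenvalue in the right half-plane, a contradiction. Thus $\delta_n'\le4qa_n$ for all large $n$.
\end{proof}

\subsection{The square-summable endpoint}

The necessary condition in (a) is not quite sufficient.

\begin{proposition}\label{pro:endpoint}
There is a positive nonincreasing sequence with $\sum\delta_n^2<\infty$ such that $A=\Diag(\delta_n+in)$ has no stabilizing law.
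\end{proposition}

\begin{proof}
Fix $j\ge1$. We claim that the following holds for all large $N$. If $J$ is an interval of $N$ integers and $v_n\in\CC^j$ satisfy $\sum_J|v_n|^2\le4^jN$, then there is $a\in\CC^J$ with
\begin{equation}\label{eq:bad}
\|a\|>j\,\Big\|\sum_{n\in J}a_nv_ne^{-int}\Big\|_{L^1(0,2\pi)} .
\end{equation}
Indeed, at least half of the $v_n$ have norm at most $2^{j+1}$. Given $\eta\in(0,1)$, some ball of radius $\eta$ therefore contains a proportion of these vectors that is bounded below independently of $N$. By Szemer\'edi's theorem \cite{szemeredi}, the corresponding indices contain an arithmetic progression of any prescribed length $l$ when $N$ is large. Let $a$ be its indicator, so that $\|a\|=\sqrt l$. The $L^1$ bound for the Dirichlet kernel and Parseval's identity bound the $L^1$ norm in \eqref{eq:bad} by $C(2^j\log l+\eta\sqrt l)$. Taking $\eta$ small and $l$ large proves the claim.

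Choose such numbers $N_j$, increasing in $j$. Divide the positive integers into consecutive intervals $J_j$ of length $N_j$, and set $\delta_n=2^{-j}N_j^{-1/2}$ on $J_j$. Then $\sum\delta_n^2<\infty$.

Suppose that a law exists, and put $v_n=b_n/\delta_n$. Apply \eqref{eq:moment} to $x_0=\bar a$ with $a\in\CC^{J_j}$, multiply by $a_n$ and sum. By periodicity,
\[
\|a\|\le2M\Big\|\sum a_nv_ne^{-int}\Big\|_{L^1(0,2\pi)} .
\]
For $j\ge\max(m,2M)$, the claim therefore forces $\sum_{J_j}|v_n|^2>4^jN_j$, that is, $\sum_{J_j}|b_n|^2>1$. This contradicts $\sum|b_n|^2<\infty$.
\end{proof}

\section{Sufficient conditions}\label{sec:sufficient}

The two linear conditions of Theorem~\ref{thm:necessary} are exact, and the nonlinear one is exact up to a logarithm.

\begin{theorem}\label{thm:main}
Let $A$ satisfy Assumption~\ref{ass} and have a spectrum of bounded density. The actuators, and the output operator in (a), are chosen by the designer.
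\begin{enumerate}[(a)]
\item A stabilizing linear finite-dimensional controller exists if and only if $\sum\delta_n<\infty$.
\item A linear stabilizing law exists if and only if $\sum n\delta_n^2<\infty$.
\item A stabilizing one-state controller exists if $\sum\delta_n^2(1+|\log\delta_n|)^8<\infty$. No stabilizing law exists if $\sum\delta_n^2=\infty$.
\end{enumerate}
\end{theorem}

For (c) we first construct a law. The next result, which does not require bounded density, then converts it into a feedback.

\begin{theorem}\label{thm:feedback}
Let $A$ satisfy Assumption~\ref{ass}. If there is a stabilizing law with $m$ actuators, then there is a stabilizing one-state controller with $2m$ actuators, in general different from the given ones.
\end{theorem}

The strategy is as follows. Modes with growth rate about $2^{-j}$ can be ignored until time $2^j$, and can then be removed during the next $2^j$ time windows. Each window requires a bounded control with prescribed moments. For $N$ moments, linear superposition may need amplitude of order $\sqrt N$. After a random division of the modes between two actuators, a nonlinear choice needs only a power of $\log N$. Sections~\ref{sec:interpolation} and~\ref{sec:laws} carry this out, and Section~\ref{sec:feedback} proves Theorem~\ref{thm:feedback}.

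Under bounded density, $(\omega_n)$ is a finite union of sequences with a gap, meaning that $|\omega_n-\omega_k|\ge g>0$ for $n\ne k$. By Remark~\ref{rmk:reduction}, we may treat each such sequence separately. We may also discard finitely many modes, since a single mode is stabilized by linear feedback through its own actuator. These reductions are used in Sections~\ref{sec:linear}--\ref{sec:laws}.

\subsection{Linear finite-dimensional controllers}\label{sec:linear}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Only sufficiency remains. We may assume $\sum\delta_n\le g/4$. Set
\[
b_n=\sqrt{2\delta_n},\qquad\Psi_{nk}=\frac{b_nb_k}{\lambda_n+\bar\lambda_k}.
\]
The diagonal entries of $\Psi$ equal $1$, and the rest has Hilbert--Schmidt norm at most $\sum b_n^2/g\le1/2$. Hence $\Psi$ is invertible. With $K=-b^*\Psi^{-1}$ we get
\[
(A+bK)\Psi e_k=-\bar\lambda_k\Psi e_k .
\]
So $A+bK$ generates a bounded semigroup that tends strongly to zero.

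Collecting the groups gives a bounded feedback $K$ with this property for the whole plant. Now take
\[
C=K(I+A),\qquad\dot w=(KB-I)w+Cx,\qquad u=w .
\]
The variable $e=w-Kx$ satisfies $\dot e=-e$, and $\dot x=(A+BK)x+Be$. The controller is therefore stabilizing.
\end{proof}

\subsection{Interpolation by bounded controls}\label{sec:interpolation}

Write $\varphi_n(t)=e^{-\lambda_nt}$. The first lemma is a form of Ingham's classical estimates \cite{ingham}.

\begin{lemma}\label{lem:ingham}
If $(\omega_n)$ has gap $g$, there is $\tau\ge2\pi$, depending only on $g$, with the following property. Whenever $\sup\delta_n\le1/(4\tau)$,
\begin{equation}\label{eq:bessel}
\Big\|\sum a_n\varphi_n\Big\|_{L^2(0,\tau)}\lesssim\|a\|_{\ell^2},
\end{equation}
and there are uniformly bounded functions $\psi_n$ on $(0,\tau)$ such that $\int_0^\tau\varphi_k\psi_n$ equals $1$ for $k=n$ and $0$ otherwise.
\end{lemma}

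\begin{proof}
Inequality \eqref{eq:bessel} is classical for $e^{-i\omega_nt}$. It follows for $\varphi_n$ by expanding $e^{-\delta_nt}$ in a power series.

Fix $\chi\in C_c^\infty(0,1)$ with $\chi\ge0$ and $\int\chi=1$. Let $\chi_n(t)=\tau^{-1}\chi(t/\tau)e^{i\omega_nt}$ and $T_{kn}=\int_0^\tau\varphi_k\chi_n$. Then $|T_{nn}-1|\le1/4$. For $k\ne n$, two integrations by parts give $|T_{kn}|\lesssim(\tau|\omega_k-\omega_n|)^{-2}$. For large $\tau$ we thus have $\|T-I\|_{\ell^1\to\ell^1}\le1/2$. Take $\psi_n=\sum_l(T^{-1})_{ln}\chi_l$.
\end{proof}

\begin{lemma}\label{lem:split}
In the setting of Lemma~\ref{lem:ingham}, the indices can be divided into two sets $I_+$ and $I_-$ such that
\begin{equation}\label{eq:split}
\|a\|_{\ell^2}\lesssim(\log N)^4\,\Big\|\sum a_n\varphi_n\Big\|_{L^1(0,\tau)}
\end{equation}
for all $N\ge2$ and all $a$ supported in $I_+\cap[1,N]$ or in $I_-\cap[1,N]$.
\end{lemma}

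\begin{proof}
Write $f_a=\sum a_n\varphi_n$. Fix $N\ge4$, put $r=(\log N)^{-2}$, and let
\[
\mathcal T=\{a\in\CC^N:\ \|a\|_{\ell^2}\le1,\ \|f_a\|_{4/3}\le r\}.
\]
Let $\mathcal N(s)$ be the least number of $\ell^\infty$ balls of radius $s$ needed to cover $\mathcal T$. We first show that
\begin{equation}\label{eq:cover}
\log\mathcal N(s)\lesssim(r/s)^2\log N .
\end{equation}
For $v\in L^4$ set $v^\sharp=\|v\|_4^{-2}|v|^2\bar v$, with $0^\sharp=0$. Differentiating twice and using H\"older's inequality gives
\[
\tfrac12\|v+h\|_4^2\le\tfrac12\|v\|_4^2+\re\int v^\sharp h+\tfrac32\|h\|_4^2 .
\]
Given $a\in\mathcal T$, define $Q(v)=\frac12\|v\|_4^2-\re\int f_av$. Then $Q(0)=0$ and $Q\ge-r^2/2$.

Start from $v=0$. If $|a_n-\int v^\sharp\psi_n|>s$ for some $n\le N$, choose $\zeta\in\{\pm1,\pm i\}$ with $\re\big(\zeta(a_n-\int v^\sharp\psi_n)\big)>s/2$, and replace $v$ by $v+cs\zeta\psi_n$. Since $\int f_a\psi_n=a_n$, this lowers $Q$ by at least $cs^2/4$, provided that $c$ is small in terms of $\sup\|\psi_n\|_4$. The procedure therefore stops after at most $2r^2/(cs^2)$ steps, each with $4N$ possible outcomes. The final vectors $(\int v^\sharp\psi_n)_{n\le N}$ form an $s$-net of $\mathcal T$. This proves \eqref{eq:cover}.

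Now let $\epsilon_n$ be independent uniform signs, and put $Z_a=\sum\epsilon_n|a_n|^2$. The increments of this process on $\mathcal T$ are subgaussian for the metric $2\|a-a'\|_{\ell^\infty}$, and $Z_0=0$. Dudley's inequality \cite[Chapter 11]{ledoux} gives
\[
\mathbb E\sup_{\mathcal T}|Z_a|\lesssim\int_0^1\sqrt{\log\mathcal N(s)}\,ds .
\]
Use \eqref{eq:cover} for $s\ge1/N$, and the volume bound $\log\mathcal N(s)\le2N\log(3/s)$ for smaller $s$. We obtain
\[
\mathbb E\sup_{\mathcal T}|Z_a|\lesssim r(\log N)^{3/2}+\sqrt{(\log N)/N}\lesssim(\log N)^{-1/2}.
\]
This is summable along $N=2^{2^i}$. By the Borel--Cantelli lemma, we can fix signs such that $\sup_{\mathcal T}|Z_a|<1$ for all large $N$ of this form.

Let $I_\pm=\{n:\epsilon_n=\pm1\}$. A unit vector supported in $I_\pm\cap[1,N]$ has $|Z_a|=1$, so it does not belong to $\mathcal T$. By H\"older's inequality and \eqref{eq:bessel},
\[
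r^2<\|f_a\|_{4/3}^2\le\|f_a\|_1\|f_a\|_2\lesssim\|f_a\|_1 .
\]
This is \eqref{eq:split} for these $N$. The general case follows because every interval $[N,N^2]$ contains a number $2^{2^i}$.
\end{proof}

\subsection{Construction of stabilizing laws}\label{sec:laws}

\begin{proposition}\label{pro:laws}
Let the spectrum have bounded density. If $\sum n\delta_n^2<\infty$, there is a linear stabilizing law. If $\sum\delta_n^2(1+|\log\delta_n|)^8<\infty$, there is a stabilizing law.
\end{proposition}

\begin{proof}
We may assume that Lemma~\ref{lem:ingham} applies. In the second case we also restrict to $I_+$ or $I_-$. One actuator will then suffice. For $j\ge1$ put
\[
J_j=\{n:2^{-j-1}<\delta_n\le2^{-j}\}.
\]
Let $\Lambda_j=(\#J_j)^{1/2}$ in the first case and $\Lambda_j=j^4$ in the second. Define $b_n=2^{-j}\Lambda_j$ on $J_j$. Then $b\in\ell^2$. In the second case this is the hypothesis, and in the first it follows from $4^{-j}(\#J_j)^2\le8\sum_{J_j}n\delta_n^2$.

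For every $a\in\CC^{J_j}$ there is $v\in L^\infty(0,\tau)$ such that
\begin{equation}\label{eq:packet}
\|v\|_\infty\lesssim\Lambda_j\|a\|,\qquad
\int_0^\tau\varphi_nv=\begin{cases}a_n,&n\in J_j,\\0,&n\in J_i,\ i\le3j,\ i\ne j.\end{cases}
\end{equation}
In the first case take $v=\sum a_n\psi_n$. This choice is linear in $a$, and all its moments outside $J_j$ vanish. In the second case, $\sum\delta_n^2<\infty$ implies that the indices in $J_1\cup\dots\cup J_{3j}$ are $O(2^{6j})$. By \eqref{eq:split}, the functional $\sum c_n\varphi_n\mapsto\sum_{J_j}c_na_n$ has norm $O(j^4\|a\|)$ on the corresponding subspace of $L^1$. The Hahn--Banach theorem provides $v$.

Let $\xi_n(t)=e^{-\lambda_nt}x_n(t)$, and put $u=0$ on $[0,2\tau)$. Stage $j$ consists of the windows $[k\tau,(k+1)\tau)$ with $2^j\le k<2^{j+1}$. Write $\xi^j=\xi(2^j\tau)$. On window $k$ apply $u(k\tau+t)=v(t)$, where $v$ solves \eqref{eq:packet} for
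\[
a_n=-\Lambda_j^{-1}e^{\lambda_nk\tau}\xi^j_n,\qquad n\in J_j .
\]
If $J_j$ is empty, apply $u=0$. Since $|e^{\lambda_nk\tau}|\le e^{2\tau}$ on $J_j$, we have $|u|\lesssim\|\xi^j\|$ during stage $j$.

Window $k$ changes $\xi_n$ by $b_ne^{-\lambda_nk\tau}\int_0^\tau\varphi_nv$. This equals $-2^{-j}\xi_n^j$ on $J_j$ and vanishes on the other $J_i$ with $i\le3j$. In the first case it also vanishes for $i>3j$. In the second case, $b_n\lesssim4^{-j}$ on the sets $J_i$ with $i>3j$, so by the dual form of \eqref{eq:bessel} these coordinates change by $O(4^{-j}\|\xi^j\|)$ in $\ell^2$.

Let $P_j$ be the coordinate projection onto $J_j$. Summing over the $2^j$ windows gives
\[
\|\xi^{j+1}-(I-P_j)\xi^j\|\lesssim2^{-j}\|\xi^j\|,\qquad P_i\xi^{j+1}=0\quad(i\le j).
\]
Hence $\sup_j\|\xi^j\|\lesssim\|x_0\|$. For $j>i$ we also get
\[
\|\xi^j\|\le\Big\|\sum_{l\ge j}P_l\xi^i\Big\|+C2^{-i}\|x_0\|,
\]
so $\xi^j\to0$.

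At the beginning of each window of stage $j$, the state is supported on modes with $\delta_n\le2^{-j}$. Thus $\|x(k\tau)\|\le e^{2\tau}\|\xi(k\tau)\|\lesssim\|\xi^j\|$. Variation of constants extends this bound to the whole window. The law is therefore stabilizing, and it is linear in the first case.
\end{proof}

\begin{remark}\label{rmk:lacunary}
For $\omega_n=2^n$, the condition $\sum\delta_n^2<\infty$ alone is sufficient. Lacunary series satisfy $\|a\|\lesssim\|\sum a_ne^{-i\omega_nt}\|_1$; see \cite[Chapter V]{zygmund}. Replacing the exponentials by $\varphi_n$ changes this $L^1$ norm by at most $\tau^2\|a\|(\sum\delta_n^2)^{1/2}$. After discarding finitely many modes, \eqref{eq:split} therefore holds without the logarithm, and the preceding proof works with $\Lambda_j=1$. In view of Proposition~\ref{pro:endpoint}, an exact nonlinear criterion must involve the frequencies.
\end{remark}

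\subsection{From control laws to feedback}\label{sec:feedback}

We now prove Theorem~\ref{thm:feedback}. The modes are grouped into finite blocks, each with a convex Lyapunov function. The feedback of each block is made linear near the origin. The much weaker controls of the later blocks then pass through it with a distortion that can be compensated exactly.

\begin{lemma}\label{lem:block}
Consider a finite-dimensional system $\dot z=Az+Bu$, and let $M\ge1$ and $\eta,r>0$. Suppose that every $z_0$ admits a control such that $\|z(t)\|\le M\|z_0\|$, $\|u\|_\infty\le\eta\|z_0\|$ and $z(t)\to0$. Then there are
\begin{itemize}
\item a norm $V$ with $\|z\|\le V(z)\le4M\|z\|$,
\item a closed ellipsoid $\mathcal E$, centred at $0$, on which $V\le r$,
\item a matrix $K$, a continuous map $\kappa$ with $|\kappa|\le2\eta$, and constants $\alpha\in(0,1]$ and $L,w>0$,
\end{itemize}
with the following property. Let $d(z)$ be the $V$-distance from $z$ to $\mathcal E$. Whenever $d(z)\le1$ and $|v|\le w$,
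\begin{equation}\label{eq:block}
|\kappa(z)-Kz|\le Ld(z),\qquad d'\big(z;Az+B(\kappa(z)+v)\big)\le-\alpha d(z).
\end{equation}
\end{lemma}

\begin{proof}
Choose finitely many vectors of norm at most $2$ whose convex hull contains the unit ball. At some time $T\ge1$, all their trajectories have norm at most $1/2$. Define $\alpha$ by $e^{2\alpha T}=2$. By taking convex combinations and iterating, we see that every $z_0$ admits a control with
\[
e^{2\alpha t}\|z(t)\|\le4M\|z_0\|,\qquad e^{2\alpha t}|u(t)|\le4\eta\|z_0\| .
\]
Hence
\[
V(z_0)=\inf_u\ \operatorname*{ess\,sup}_{t\ge0}\ e^{2\alpha t}\max\big(\|z(t)\|,|u(t)|/\eta\big)
\]
is a norm with the stated bounds. The infimum is attained, by weak-$*$ compactness. Along an optimal trajectory, $V(z(h))\le e^{-2\alpha h}V(z_0)$. A limit point $\bar u(z_0)$ of $h^{-1}\int_0^hu$, as $h\downarrow0$, therefore satisfies
\[
|\bar u(z_0)|\le\eta V(z_0),\qquad V'\big(z_0;Az_0+B\bar u(z_0)\big)\le-2\alpha V(z_0).
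\]

The pair $(A,B)$ is stabilizable, so we can choose $K$ with $A+BK$ Hurwitz. Let $\mathcal E$ be a sublevel set of a quadratic Lyapunov function for $A+BK$, so small that $V\le r$ and $|Kz|\le\eta/2$ on it. Choose $w$ so that $(A+BK)z+Bv$ points strictly inward on $\partial\mathcal E$ for $|v|\le w$. Put $L=\eta+\|K\|+1$.

For $z\notin\mathcal E$, write $z=z_1+z_2$ with $z_2\in\mathcal E$ and $V(z_1)=d(z)$. The value $u=\bar u(z_1)+Kz_2$ satisfies
\[
|u|<\eta(1+d(z)),\qquad|u-Kz|<Ld(z),\qquad\max_{|v|\le w}d'\big(z;Az+B(u+v)\big)<-\alpha d(z).
\]
For the last inequality, note that $z_2+h((A+BK)z_2+Bv)\in\mathcal E$ for small $h>0$. The derivative is therefore at most $V'(z_1;Az_1+B\bar u(z_1))\le-2\alpha d(z)$.

These three conditions are convex in $u$. For fixed $u$ they are open in $z$, by upper semicontinuity. A partition of unity thus gives a continuous $\kappa$ satisfying them outside $\mathcal E$. By the second condition, $\kappa$ extends continuously by $\kappa(z)=Kz$ on $\mathcal E$, where \eqref{eq:block} also holds. Finally, project the values of $\kappa$ onto the ball of radius $2\eta$. This changes nothing where $d\le1$.
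\end{proof}

Fix $m$ and $M$. A \emph{block} is a diagonal matrix whose eigenvalues have positive real part. Its \emph{cost} is the infimum of the numbers $\epsilon$ for which there is a matrix $B$ with $m$ columns such that every $z_0$ admits a control with
\[
\|z(t)\|\le M\|z_0\|,\qquad\|B\|\,\|u\|_\infty\le\epsilon\|z_0\|,\qquad z(t)\to0 .
\]
By \eqref{eq:moment}, the real parts of the eigenvalues do not exceed the cost. Fix also $p\in\{1,2\}$, and write $k\prec j$ if $k<j$ and $k\equiv j\pmod p$.

\begin{proposition}\label{pro:glue}
There is a rule that assigns to the blocks $(A_k)_{k\prec j}$ a threshold $\epsilon_j>0$, with $\epsilon_j=\infty$ for $j\le p$, such that the following holds. If $\cost(A_j)<\epsilon_j$ for all $j\ge1$, then the orthogonal sum $A=\bigoplus_jA_j$ has a stabilizing one-state controller with $pm$ actuators.
\end{proposition}

\begin{proof}
\emph{Step 1: the thresholds.} We choose numbers $\eta_j$ recursively. For $j\le p$, take any $\eta_j$ with $\cost(A_j)<\eta_j^2$. For $j>p$, the threshold will be $\epsilon_j=\eta_j^2$.

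When $\cost(A_j)<\eta_j^2$, we can rescale the actuators of the block to obtain $B_j$ with $\|B_j\|\le\eta_j$ and controls bounded by $\eta_j\|z_0\|$. Put $c=33M$, and apply Lemma~\ref{lem:block} with $r=2^{-j}/c$. Denote the resulting objects by $V_j,\mathcal E_j,K_j,\kappa_j,d_j,\alpha_j,L_j,w_j$.

The input consists of $p$ vectors in $\CC^m$, one for each residue class modulo $p$. Let $u^{(j)}$ be the vector for the class of $j$, and consider the cascade
\begin{equation}\label{eq:cascade}
\dot z_j=A_jz_j+B_j\Big(u^{(j)}-\sum_{k\prec j}K_kz_k\Big).
\end{equation}
Let $j>p$. Write the equations for $z_\prec=(z_k)_{k\prec j}$ as $\dot z_\prec=\mathcal Az_\prec+\mathcal Bu^{(j)}$, and put $\mathcal Kz_\prec=\sum_{k\prec j}K_kz_k$. The matrix $\mathcal A$ is block triangular with spectrum in the open right half-plane. If $\cost(A_j)<\eta_j^2$, then $\|e^{A_jt}\|\le e^{\eta_j^2t}$. So for small $\eta_j$ the integral
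\[
T_j=\int_0^\infty e^{A_jt}B_j\mathcal Ke^{-\mathcal At}\,dt
\]
converges and is $O(\eta_j)$, with a constant depending only on the earlier blocks. It solves $T_j\mathcal A-A_jT_j=B_j\mathcal K$.

Choose $\eta_j\le2^{-j}$, in terms of the blocks $k\prec j$ only, so small that
\begin{equation}\label{eq:small1}
\|T_j\|+\|T_j\mathcal B\|+\|B_j\mathcal K\|\le2^{-j}
\end{equation}
and, for all $k\prec j$,
\begin{equation}\label{eq:small2}
2\eta_j\le2^{-j}w_k,\qquad4M\eta_jL_k\le2^{-j-k-2}\alpha_k .
\end{equation}

Set $x_j=z_j+T_jz_\prec$, with $x_j=z_j$ for $j\le p$. By \eqref{eq:small1}, this map differs from the identity by at most $1/2$ in norm, so it is an isomorphism. It transforms \eqref{eq:cascade} into
\[
\dot x_j=A_jx_j+(B_j+T_j\mathcal B)u^{(j)} .
\]
This is \eqref{eq:system} with a bounded $B$, which we take as our actuators. It remains to stabilize \eqref{eq:cascade}.

\emph{Step 2: the controller.} For $\rho\ge0$, let $D_j$ be the $V_j$-distance from $z_j$ to $\rho\mathcal E_j$. Thus $D_j=\rho\,d_j(z_j/\rho)$ when $\rho>0$. Define
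\[
\Phi=\Big(\sum_jD_j^2\Big)^{1/2}+\sum_j2^{-j}D_j,\qquad W=\sum_j2^{-j}\alpha_jD_j .
\]
The function $\Phi$ is Lipschitz and positively homogeneous in $(z,\rho)$, and
\begin{equation}\label{eq:Phi}
\|z\|-\rho/c\le\Phi\le8M\|z\| .
\end{equation}
For a large constant $\gamma$, the controller is
\begin{equation}\label{eq:controller}
\dot\rho=\gamma(c\Phi-\rho),\qquad u^{(j)}=\rho\sum_{k\equiv j\ (\mathrm{mod}\ p)}\kappa_k(z_k/\rho),
\end{equation}
with $u=0$ when $\rho=0$. Since $|\kappa_k|\le2\eta_k$, the series converges uniformly and $|u|\lesssim\rho$. Hence \eqref{eq:controller} is a one-state controller. Fix any closed-loop solution. The function $\rho$ and each $z_j$ are continuously differentiable.

\emph{Step 3: the initial phase.} Suppose that $\rho<16M\|z\|$. Then \eqref{eq:Phi} gives $\dot\rho\ge\gamma M\|z\|$. By \eqref{eq:small1}, the cascade is a bounded perturbation of a diagonal system. So the upper right derivative of $\|z\|$ is at most $C\|z\|$, with $C$ independent of $\gamma$. Take $\gamma\ge16C+1$. Then $\rho/\|z\|$ increases at a rate of at least $1$.

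There is therefore a first time $t_1\le16M$ at which $\rho\ge16M\|z\|$. Until then, $\|z\|+\rho\lesssim\|z(0)\|+\rho(0)$. If $\rho(t_1)=0$, the solution remains at zero by Gronwall's inequality. Otherwise $\rho>0$ on $[t_1,\infty)$, and $\Phi(t_1)\le\rho(t_1)/2$.

\emph{Step 4: the Lyapunov inequality.} Consider a time interval on which $\Phi<\rho$. There, $y_j=z_j/\rho$ satisfies $d_j(y_j)\le1$. The input of block $j$ in \eqref{eq:cascade}, divided by $\rho$, equals
\[
\kappa_j(y_j)+\sum_{k\succ j}\kappa_k(y_k)+\sum_{k\prec j}\big(\kappa_k(y_k)-K_ky_k\big).
\]
By \eqref{eq:small2}, the middle sum has norm at most $w_j$. By \eqref{eq:block}, the last sum has norm at most $\sum_{k\prec j}L_kd_k(y_k)$. Moreover, $D_j$ is $4M$-Lipschitz in $z_j$, and it is nonincreasing and $(2^{-j}/c)$-Lipschitz in $\rho$. Using \eqref{eq:block} and \eqref{eq:small2} again, we obtain almost everywhere
\begin{equation}\label{eq:Dj}
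\dot D_j\le-\alpha_jD_j+2^{-j}\Big(\frac W4+\frac{(\dot\rho)^-}{c}\Big).
\end{equation}
Integrate this inequality. Use Minkowski's inequality for the first term of $\Phi$, and sum with weights $2^{-j}$ for the second. For $s<t$ in the interval, this gives
\begin{equation}\label{eq:lyap}
\Phi(t)+\frac12\int_s^tW\le\Phi(s)+\frac2c\int_s^t(\dot\rho)^- .
\end{equation}

\emph{Step 5: stability and convergence.} While $1/c<\Phi/\rho<1$, the function $\rho$ increases, and $\Phi$ does not increase, by \eqref{eq:lyap}. So $\Phi/\rho$ decreases in this range. It follows that $\Phi\le\rho/2$ on $[t_1,\infty)$, and that the inequality $c\Phi\le\rho$ persists once it holds.

Thus $\rho$ first increases, possibly on an empty interval, and is nonincreasing afterwards. While it increases, $\rho<c\Phi\le c\Phi(t_1)$. Together with \eqref{eq:Phi}, this gives
\[
\|z(t)\|\le\rho(t)\le c\rho(t_1)\quad(t\ge t_1),\qquad\int_{t_1}^\infty(\dot\rho)^-\le c\rho(t_1).
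\]
This proves the required bound on the solution.

By \eqref{eq:lyap}, $W$ is integrable. Then \eqref{eq:Dj} shows that $D_j(t)\to0$ for each $j$, and that $D_j(t)\le D_j(t_1)+C2^{-j}\rho(t_1)$. Dominated convergence gives $\Phi(t)\to0$. Hence $\rho(t)\to0$ by \eqref{eq:controller}, and $z(t)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:feedback}]
Let $B$ and $M$ belong to the given law, and put $\sigma(n)=(\sum_{l\ge n}|b_l|^2)^{1/2}$. Then $\sigma(n)\to0$. Projecting the law shows that any block of modes with indices at least $n$ has cost at most $M\sigma(n)$.

We choose $1=n_0<n_1<\cdots$ and let $A_j$ consist of the modes $n_{j-1}\le n<n_j$. Take $p=2$ in Proposition~\ref{pro:glue}. The first two blocks have finite cost. Once $n_1,\dots,n_j$ are fixed, the threshold $\epsilon_{j+2}$ is determined. Choose $n_{j+1}>n_j$ with $M\sigma(n_{j+1})<\epsilon_{j+2}$. Then $A_{j+2}$ meets its threshold for every later choice of $n_{j+2}$. Proposition~\ref{pro:glue} provides the controller.
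\end{proof}

Parts (b) and (c) of Theorem~\ref{thm:main} now follow from Theorem~\ref{thm:necessary}, Proposition~\ref{pro:laws} and Theorem~\ref{thm:feedback}.

\section{Examples}\label{sec:examples}

\subsection{Wave and beam equations}

In each example below, the state is $(x,\partial_tx)$ in the energy space. This space is an orthogonal sum of invariant planes, one for each spatial frequency. Each plane contains two independent eigenvectors, which become orthogonal as the frequency grows. The normalized eigenvectors therefore form a Riesz basis. The spectra have bounded density and avoid $i\RR$.

The actuators that we construct are distributed in space and enter both components of the state. The negative statements apply to every finite family of bounded actuators.

\begin{example}[Wave equation with circulatory coupling]
Consider
\[
\partial_t^2x=\partial_\xi^2x+bx\quad\text{on }(0,1),\qquad\partial_\xi x(t,0)=x(t,1)=0,
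\]
with $b\in\CC\setminus\RR$. This is the wave equation of \cite[Section 5.2]{xia} without damping. Its real and imaginary parts describe two strings with a skew-symmetric coupling. The eigenvalues are $\pm\sqrt{b-\pi^2k^2}$ for $k\in\frac12+\ZZ_{\ge0}$. Hence
\[
\delta_n\sim\frac{|\im b|}{2\pi n}.
\]
By Theorem~\ref{thm:main}, there is no linear stabilizing law, however small $|\im b|$ is. There is a stabilizing one-state controller, however large $|b|$ is.
\end{example}

\begin{example}[Flutter of a ring]
Consider
\[
\partial_t^2x+\partial_\xi^4x+U\partial_\xi x=0
\]
for functions of zero mean on $\RR/2\pi\ZZ$, with real $U\ne0$. The eigenvalues satisfy $\lambda^2=-k^4-iUk$ for $k\in\ZZ\setminus\{0\}$. Each $k$ contributes an unstable mode, with growth rate asymptotic to $|U|/(2|k|)$. Again a stabilizing one-state controller exists and a linear stabilizing law does not. By Remark~\ref{rmk:real}, both statements hold for the real equation.
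\end{example}

\begin{example}[Weak anti-damping]
For $\gamma\ge0$, consider
\[
\partial_t^2x=\partial_\xi^2x+(-\partial_\xi^2)^{-\gamma/2}\partial_tx
\]
on $(0,\pi)$ with Dirichlet conditions. The frequency $k\ge1$ gives a conjugate pair of eigenvalues with real part $k^{-\gamma}/2$. There are three regimes.
\begin{itemize}
\item For $\gamma>1$, a linear finite-dimensional controller stabilizes the equation.
\item For $1/2<\gamma\le1$, a one-state controller stabilizes it, and no linear law does.
\item For $\gamma\le1/2$, there is no stabilizing law.
\end{itemize}
\end{example}

\subsection{A bounded generator}

In the preceding examples, the obstruction to linear laws uses the bound on the controls, so it says nothing about unbounded feedback operators. Our last result has no such restriction.

\begin{theorem}\label{thm:bounded}
There are a bounded diagonal operator $A$ on $\ell^2$ and a vector $b\in\ell^2$ with the following properties.
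\begin{enumerate}[(a)]
\item The system $\dot x=Ax+bu$ has a stabilizing one-state controller.
\item For every $m$ and every $B:\CC^m\to\ell^2$, there is no real-linear map $x_0\mapsto u\in L^1_{\mathrm{loc}}([0,\infty),\CC^m)$ for which the solutions of \eqref{eq:system} satisfy $\sup_t\|x(t)\|\lesssim\|x_0\|$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first construct blocks of arbitrarily small cost. Let $N$ be a power of two. The Rudin--Shapiro construction \cite{rudin} gives signs $s_0,\dots,s_{N-1}$ such that $R(\theta)=\sum s_ke^{2\pi ik\theta}$ satisfies $\|R\|_\infty\le\sqrt{2N}$. After changing all the signs if necessary, the set $J=\{k:s_k=1\}$ has at least $N/2$ elements. Define
\[
A^{(N)}=\Diag\Big(\frac{1+2\pi ik}{N}\Big)_{k\in J},
\]
and use the single actuator whose entries all equal $1$.

Given $z\in\CC^J$, let $f(\theta)=-\sum_Jz_ke^{2\pi ik\theta}$ on $\RR/\ZZ$. Write $f=f_1+f_2$, where $f_2$ is the restriction of $f$ to the set $\{|f|>N^{1/4}\|z\|\}$. Then $\|f_2\|_1\le N^{-1/4}\|z\|$. The function $h=f_1+R*f_2$ has the same Fourier coefficients as $f$ on $J$, and
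\[
\|h\|_2\le2\|z\|,\qquad\|h\|_\infty\le3N^{1/4}\|z\| .
\]
Apply $u(t)=N^{-1}e^{t/N}h(t/N)$ on $[0,N]$, and $u=0$ afterwards. For $t\le N$,
\[
z_k(t)=e^{(1+2\pi ik)t/N}\Big(z_k+\int_0^{t/N}e^{-2\pi ik\theta}h(\theta)\,d\theta\Big).
\]
Thus $z(N)=0$, and Bessel's inequality gives $\|z(t)\|\le3e\|z\|\le9\|z\|$. The actuator has norm at most $\sqrt N$, and $\|u\|_\infty\le9N^{-3/4}\|z\|$. With $m=1$ and $M=9$, we conclude that
\[
\cost(A^{(N)})\le9N^{-1/4}.
\]

Choose $N_1<N_2<\cdots$ so that the blocks $A_j=A^{(N_j)}$ meet the thresholds of Proposition~\ref{pro:glue} with $p=1$. Their orthogonal sum $A$ is bounded, and the proposition gives (a).

Suppose now that a map as in (b) exists. After restricting $B$ to $(\ker B)^\perp$ and projecting $u$, we may assume that $B$ is injective. Put $\tilde u(t)=\int_0^te^{-(t-s)}u(s)\,ds$. Integration by parts gives
\[
B\tilde u(t)=x(t)-e^{-t}x_0-\int_0^te^{-(t-s)}(I+A)x(s)\,ds ,
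\]
so $\|\tilde u\|_\infty\lesssim\|x_0\|$. The function $\tilde x=x-B\tilde u$ is bounded, starts at $x_0$, and solves
\[
\dot{\tilde x}=A\tilde x+(I+A)B\tilde u .
\]
Lemma~\ref{lem:trace} therefore applies with the actuators $(I+A)B$. For the index set of any block, its left-hand side is at least $1/2$. Its right-hand side tends to zero along the blocks, because the rows of $(I+A)B$ are square summable. This contradiction proves (b).
\end{proof}

\section{Conclusion}

For the Riesz-spectral plants considered here, with spectra of bounded density and with bounded controls, asymptotic stabilization replaces the requirement of a finite unstable part by summability of the growth rates. The critical summability exponent is $1$ for linear controllers and $2$ for nonlinear ones. Whenever any stabilizing law exists, a controller with one internal variable exists as well, after doubling and redesigning the actuators.

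We have not found an explicit nonlinear criterion inside the logarithmic gap, where the arithmetic of the frequencies matters. Our nonlinear controllers also use the full state and actuators chosen by the designer. The corresponding thresholds for prescribed actuators and finitely many prescribed sensors remain to be determined.

\end{document}
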